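# Damped Semismooth Newton Steps Solve All Feasible Row Sufficient Linear Complementarity Problems, but Exact Trust-Region Steps Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reformulation of the linear complementarity problem by the Fischer-Burmeister function or any other Kanzow-Kleinmichel function. Its Newton matrices may be singular, and its merit function may have unbounded level sets. We show that the damped Newton method nevertheless solves every feasible problem with a row sufficient matrix, from every starting point: the iterates are bounded and all their accumulation points are solutions. No smoothing or regularization is used, only a selection rule at singular and nondifferentiable points. For every other matrix, the method breaks down for some feasible problem and starting point. In contrast, the exact trust-region method and the standard line search method with gradient safeguard diverge, from an open set of starting points, on the optimality system of a strictly feasible linear program in two variables. We also give a subspace trust-region method that keeps the usual guarantees for nonlinear problems, converges linearly in the residual for feasible monotone linear problems, and yields a Farkas certificate in the limit for infeasible ones.

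**Key Words:** Linear complementarity problem, row sufficient matrix, semismooth Newton method, trust-region method, global convergence.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x):=Mx+q$. The *linear complementarity problem* LCP$(q,M)$ asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i\in I:=\{1,\dots,n\}.$$

It is *feasible* if some $x\ge0$ satisfies $F(x)\ge0$, and *monotone* if $M$ is positive semidefinite (not necessarily symmetric).

Fix $\lambda\in(0,4)$. The function

$$\varphi(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b$$

of Kanzow and Kleinmichel [12] vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. For $\lambda=2$ it is the Fischer-Burmeister function [8]. The solutions of LCP$(q,M)$ are therefore the zeros of

$$\Phi(x):=\big(\varphi(x_i,F_i(x))\big)_{i\in I}\qquad\text{and of}\qquad\Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

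Semismooth methods apply Newton's method to $\Phi(x)=0$ and use the continuously differentiable function $\Psi$ to control the steps. The line search methods of De Luca, Facchinei and Kanzow [6] and of [12] replace a long Newton direction by the negative gradient. Jiang, Fukushima, Qi and Sun [11] solve a trust-region subproblem exactly. Kanzow and Zupke [13] solve it only on the plane spanned by the gradient and the Newton direction. They found this more reliable in practice than a line search, although their convergence theorems are of the same kind as those for the other methods.

These theorems say that accumulation points are stationary points of $\Psi$, and hence solutions if $M$ is a $P_0$-matrix. The existence of an accumulation point is deduced from the boundedness of level sets, which fails already for linear programs. So the theory leaves open which of these methods solves every solvable monotone problem.

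Later work has mostly changed the problem or the method. Closest to ours is Fischer's damped and perturbed Newton method [9] for monotone problems; its iterates are bounded if $M$ is also an $R_0$-matrix. The penalized Fischer-Burmeister function [3] gives bounded level sets for strictly feasible monotone problems. The regularization and smoothing methods of [7, 10] cover $P_0$-problems with a nonempty bounded solution set. Proximal methods cover solvable monotone problems [20] and detect infeasibility of convex quadratic programs [15].

We keep the original $\Phi$ and its unperturbed Newton equation. The relevant class is that of the *row sufficient* matrices of Cottle, Pang and Venkateswaran [5], defined by

$$v_i(M^Tv)_i\le0\ \ \forall i\in I\quad\Longrightarrow\quad v_i(M^Tv)_i=0\ \ \forall i\in I .$$

It contains all positive semidefinite matrices and all $P$-matrices. Our results are as follows.

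1. For row sufficient $M$, the Newton equation is solvable at every point, even where its matrix is singular. With a specified choice of generalized Jacobian and solution, the damped Newton method has bounded iterates and drives $\Psi$ to zero for every feasible problem and every starting point. This property characterizes row sufficiency (Theorem 3.6, Corollary 3.7).

2. The exact trust-region method and the safeguarded line search method can diverge to infinity with $\Psi$ bounded away from zero. This happens for a strictly feasible $4\times4$ skew-symmetric problem with a unique, nondegenerate solution (Theorem 4.2).

3. A variant of the method of [13], which drops the *gradient* from the subspace when it is too small, retains the theory of [13] for nonlinear problems. It also solves every feasible monotone linear problem, with a linear rate for $\Psi$ over the successful iterations, and certifies infeasibility in the limit otherwise (Theorems 3.9 and 3.11, Proposition 3.12).

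The first result includes nonmonotone problems with unbounded and nonconvex solution sets, such as $F(x)=(0,\,x_1+x_2-1)^T$. These satisfy none of the boundedness conditions listed above. Row sufficient problems can also be processed by pivoting [4], and interior-point methods have complexity bounds for the smaller class of sufficient matrices [14, 16]. We prove no polynomial bound.

Section 2 collects properties of $\varphi$ and of row sufficient matrices. Section 3 contains the algorithm and its convergence theory, Section 4 the divergence results, and Section 5 some final remarks.

**Notation:** We use the Euclidean norm and the spectral norm. The identity matrix is $I_n$, the vector of ones is $e$, and $D_a:=\operatorname{diag}(a)$. The support of a vector $v$ is $\operatorname{supp}v$, and $\partial_B\Phi(x)$ is the set of limits of Jacobians of $\Phi$ at points tending to $x$. We write $y:=F(x)$, and likewise $y^k$, $\hat y$, $\bar y$ for the values at $x^k$, $\hat x$, $\bar x$. The letters $c$ and $C$ denote positive constants, independent of $x$ and $k$, that may change from line to line.

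## 2 Preliminaries

Put $\omega:=\lambda/2-1\in(-1,1)$ and $\eta:=1-\omega>0$. Then $\varphi(a,b)=\nu(a,b)-a-b$, where

$$\nu(a,b):=\sqrt{a^2+2\omega ab+b^2}$$

is a norm. Away from the origin,

$$-\nabla\varphi(a,b)=\Big(1-\frac{a+\omega b}{\nu(a,b)},\ 1-\frac{b+\omega a}{\nu(a,b)}\Big).$$

Given $x$, let $\nu_i:=\nu(x_i,y_i)$ and

$$(\alpha_i,\beta_i):=\begin{cases}-\nabla\varphi(x_i,y_i)&\text{if }(x_i,y_i)\ne(0,0),\\ -\nabla\varphi\big(-1,-[F'(x)e]_i\big)&\text{otherwise,}\end{cases}$$

and define

$$H(x):=-\big(D_\alpha+D_\beta F'(x)\big).$$

This definition makes sense for every continuously differentiable $F$. The matrix $H(x)$ is the limit of $\Phi'(x-\varepsilon e)$ as $\varepsilon\downarrow0$, so $H(x)\in\partial_B\Phi(x)$. Moreover $\nabla\Psi(x)=H(x)^T\Phi(x)$, see [12].

**Lemma 2.1** *Let $X:=\Phi(x)+\eta x$ and $Y:=\Phi(x)+\eta y$. For every $i\in I$:*

*(a) $\varphi(a,b)\ge-\alpha_ia-\beta_ib$ for all $(a,b)$, with equality at $(x_i,y_i)$.*

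*(b) $\alpha_i,\beta_i\in[0,2]$, $\ (1-\omega^2)y_i^2\le2\alpha_i\nu_i^2$ and $(1-\omega^2)x_i^2\le2\beta_i\nu_i^2$.*

*(c) $X_i=\beta_i\nu_i\ge0$, $\ Y_i=\alpha_i\nu_i\ge0$ and $X_iY_i=\frac\lambda4\Phi_i(x)^2$.*

*(d) If $x_i=y_i=0$, then $\alpha_i>0$ and $\beta_i>0$.*

*(e) $|\min\{x_i,y_i\}|\le C|\Phi_i(x)|$.*

**Proof.** Part (a) holds because $\varphi$ is convex and positively homogeneous.

Let $(\alpha,\beta)=-\nabla\varphi(a,b)$ at a nonzero point. The identity $\nu^2=(a+\omega b)^2+(1-\omega^2)b^2$ gives $\alpha(2-\alpha)\nu^2=(1-\omega^2)b^2$. This and its counterpart for $\beta$ yield (b).

The formula for $\nabla\varphi$ gives $\alpha\nu=\varphi+\eta b$ and $\beta\nu=\varphi+\eta a$. Squaring $\varphi+a+b=\nu$ shows that $\varphi\,(a+b)+\eta ab=-\varphi^2/2$. Hence

$$\alpha\beta\nu^2=(1-\eta/2)\varphi^2=\tfrac\lambda4\varphi^2 .$$

This proves (c), which is trivial if $\nu_i=0$. It also proves (d), since $\varphi(-1,b)\ne0$ for all $b$.

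Finally, $\min\{x_i,y_i\}\ge-|\Phi_i(x)|/\eta$ by (c). Taking $a=b=1$ in (a) gives $\alpha_i+\beta_i\ge2-\sqrt\lambda$. So if $x_i,y_i\ge0$, then $|\Phi_i(x)|=\alpha_ix_i+\beta_iy_i\ge(2-\sqrt\lambda)\min\{x_i,y_i\}$. This proves (e). $\square$

We turn to row sufficient matrices. Their principal minors are nonnegative [4, Section 3.5]. For arbitrary vectors $\alpha,\beta\ge0$ we write $A(\alpha,\beta):=D_\alpha+D_\beta M$.

**Lemma 2.2** *Let $M$ be row sufficient, $\alpha,\beta\ge0$ and $A:=A(\alpha,\beta)$.*

*(a) If $A^Tw=0$, then $\alpha_i\beta_iw_i=0$ for all $i$. In particular, $A$ is nonsingular if $\alpha,\beta>0$.*

*(b) If $Az=0$ and $(I_n+M)z\in\operatorname{range}A$, then $z=0$.*

**Proof.** (a) The vector $v:=D_\beta w$ satisfies $v_i(M^Tv)_i=-\alpha_i\beta_iw_i^2\le0$ for all $i$, so these products vanish.

(b) Otherwise the bilinear form $w^T(I_n+M)z$ on $\ker A^T\times\ker A$ is degenerate. Both kernels have the same dimension. Hence there are $0\ne w\in\ker A^T$ and $w'$ with $(I_n+M^T)w=-A^Tw'$. The vectors

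$$u:=D_\alpha(w+\varepsilon w')+\varepsilon w,\qquad v:=D_\beta(w+\varepsilon w')+\varepsilon w$$

satisfy $u=-M^Tv$. For small $\varepsilon>0$ we have $u_iv_i>0$ if $w_i\ne0$, and $u_iv_i\ge0$ if $w_i=0$. This contradicts row sufficiency. $\square$

The next lemma is part of the theorem of Adler, Cottle and Verma [1] that row sufficient matrices belong to Eaves' class $L$. We include a short proof.

**Lemma 2.3** *Let $M$ be row sufficient, and let $z\neq0$ satisfy $z\ge0$, $Mz\ge0$ and $z^TMz=0$. Then there is a nonzero $v\ge0$ such that*

$$u:=-M^Tv\ge0,\qquad\operatorname{supp}v\subseteq\operatorname{supp}z,\qquad\operatorname{supp}u\subseteq\operatorname{supp}Mz .$$

**Proof.** Let $J:=\operatorname{supp}(z+Mz)$. Take $(\alpha_i,\beta_i)$ equal to $(0,1)$ if $z_i>0$, to $(1,0)$ if $(Mz)_i>0$, and to $(1,1)$ if $i\notin J$. Put $A:=A(\alpha,\beta)$. By Lemma 2.2 (a), all vectors in $\ker A^T$ are supported in $J$. If this kernel contains a nonzero $w\ge0$, then $v:=D_\beta w$ and $u=D_\alpha w$ are as required.

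Otherwise Gordan's theorem gives a negative vector orthogonal to $\ker A^T$. Setting its components outside $J$ to zero preserves orthogonality. So there is an $h$ with $(Ah)_i<0$ on $J$ and $(Ah)_i=0$ outside $J$. For small $\varepsilon>0$, the vector $z':=z+\varepsilon h$ satisfies $z_i'(Mz')_i<0$ on $J$ and $z_i'+(Mz')_i=0$ outside $J$. Thus $(D+M)z'=0$ for a positive diagonal matrix $D$, contrary to Lemma 2.2 (a). $\square$

## 3 Inexact Trust-Region Methods

### 3.1 Newton Direction

Consider the linear conditions

$$H(x)d=-\Phi(x),\qquad x+F(x)+\big(I_n+F'(x)\big)d\in\operatorname{range}H(x).\tag{1}$$

If (1) has exactly one solution, we call it the *Newton direction* $d_N(x)$. The second condition is void when $H(x)$ is nonsingular. Otherwise it selects among the solutions of the Newton equation. For $F(x)=Mx+q$ and $\hat x:=x+d$, Lemma 2.1 (a) turns (1) into

$$D_\alpha\hat x+D_\beta\hat y=0,\qquad\hat x+\hat y\in\operatorname{range}H(x).\tag{2}$$

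For $S\subseteq I$ let $\delta_S:=\det M_{SS}$, with $\delta_\emptyset:=1$. Let $z^S\in\mathbb R^n$ be equal to $-\operatorname{adj}(M_{SS})q_S$ on $S$ and to zero elsewhere. Define a polytope and a polyhedral cone by

$$P:=\operatorname{conv}\{z^S/\delta_S\mid\delta_S>0\},\qquad K:=\Big\{\sum_{S:\,\delta_S=0}\theta_Sz^S\ \Big|\ \theta_S\ge0\Big\}.$$

For general equations, the Newton direction can blow up near a singular point, and damped Newton steps can stall there [17]. The following result excludes this. Its proof starts from a determinant expansion familiar from weighted least squares [2].

**Theorem 3.1** *Let $M$ be row sufficient and $q$ arbitrary. Then $d_N(x)$ exists at every $x\in\mathbb R^n$, and $\hat x:=x+d_N(x)$ belongs to $P+K$. Moreover,*

$$\|\hat x\|\le C(1+\|x\|)^2\ \text{ for all }x,\qquad\|\hat x\|\le C\ \text{ whenever }\Psi(x)\le c,\tag{3}$$

*where $c$ and $C$ depend only on $M$, $q$ and $\lambda$.*

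**Proof.** Uniqueness follows from Lemma 2.2 (b). For $\varepsilon\in(0,1]$, Lemma 2.2 (a) shows that

$$(D_\alpha+\varepsilon I_n)x^\varepsilon+(D_\beta+\varepsilon I_n)(Mx^\varepsilon+q)=0\tag{4}$$

has a unique solution. We bound it independently of $\varepsilon$.

Let $A_S$ be the matrix with the rows of $M$ on $S$ and the rows of $I_n$ elsewhere. Let $q^S$ equal $q$ on $S$ and zero elsewhere. Then $\det A_S=\delta_S$ and $z^S=-\operatorname{adj}(A_S)q^S$. Apply Cramer's rule to (4) and expand all determinants by linearity in each row. This gives

$$x^\varepsilon=\sum_S\theta_Sz^S,\qquad\theta_S:=\frac{\pi_S}{\sum_T\pi_T\delta_T},\qquad\pi_S:=\prod_{i\in S}(\beta_i+\varepsilon)\prod_{i\notin S}(\alpha_i+\varepsilon).$$

Since $\sum_S\theta_S\delta_S=1$, the terms with $\delta_S>0$ add up to a point of $P$. Hence $x^\varepsilon\in P+K$, and it remains to bound $\theta_S$ when $\delta_S=0$ and $z^S\ne0$.

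For such a set $S$, the matrix $A_S$ has rank $n-1$. Let $w$ span $\ker A_S^T$, with $\sum_i|w_i|=1$. The rows of $\operatorname{adj}(A_S)$ are multiples of $w^T$, so $\tau_S:=|w^Tq^S|>0$. We have

$$w^Tq^S=w^T(A_Sx+q^S)=\sum_{i\in S}w_iy_i+\sum_{i\notin S}w_ix_i .$$

Thus there is an index $i$ with $w_i\neq0$ such that either $i\in S$ and $|y_i|\ge\tau_S$, or $i\notin S$ and $|x_i|\ge\tau_S$. We treat the first case, with $T:=S\setminus\{i\}$. The second is symmetric, with $T:=S\cup\{i\}$.

We claim that $\delta_T>0$. Otherwise, adding the $i$th row of $I_n$ to the $i$th row of $A_S$ produces a matrix with determinant $\delta_S+\delta_T=0$. By Lemma 2.2 (a), a nonzero left null vector $w'$ of this matrix has $w_i'=0$. Then $w'\in\ker A_S^T$, which is impossible because $w_i\ne0$.

Lemma 2.1 (b) now gives

$$\theta_S\le\frac{\pi_S}{\pi_T\delta_T}=\frac{\beta_i+\varepsilon}{(\alpha_i+\varepsilon)\delta_T}\le\frac{3}{\alpha_i\delta_T}\le C\,\frac{\nu_i^2}{y_i^2}.$$

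If $|x_i|\le|y_i|$, the right-hand side is bounded by a constant. If $|x_i|>|y_i|\ge\tau_S$, it is at most $C\|x\|^2$. By Lemma 2.1 (e), the latter case cannot occur when $\Psi(x)$ is sufficiently small. There are finitely many sets $S$, so $x^\varepsilon$ satisfies both bounds in (3).

Let $\hat x$ be an accumulation point of $x^\varepsilon$ as $\varepsilon\downarrow0$. It lies in the closed set $P+K$ and satisfies (3) and the equation in (2). Subtracting that equation from (4) yields

$$\varepsilon(x^\varepsilon+Mx^\varepsilon+q)=H(x)(x^\varepsilon-\hat x).$$

So $x^\varepsilon+Mx^\varepsilon+q\in\operatorname{range}H(x)$, and the inclusion in (2) follows in the limit. $\square$

Row sufficiency cannot be weakened in this theorem.

**Proposition 3.2** *If $M$ is not row sufficient, there are a feasible problem LCP$(q,M)$ and a point $x$ at which $\Phi$ is differentiable and $\Phi'(x)d=-\Phi(x)$ has no solution.*

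**Proof.** There are $v$ and $u=-M^Tv$ with $u_iv_i\ge0$ for all $i$ and $u_jv_j>0$ for some $j$. Along the segment from $(1,0)$ to $(0,1)$, the vector $-\nabla\varphi$ moves continuously in $\mathbb R^2_+\setminus\{0\}$ from $(0,\eta)$ to $(\eta,0)$. Hence we can choose nonzero pairs $(x_i,y_i)\ge0$ and numbers $w_i$ with

$$(u_i,v_i)=-w_i\nabla\varphi(x_i,y_i).$$

Here $w_j\ne0$, and $\varphi(x_j,y_j)\ne0$ by Lemma 2.1 (c). After multiplying $(x_j,y_j)$ by a suitable positive factor, we have $\sum_iw_i\varphi(x_i,y_i)\ne0$. For $q:=y-Mx$ the problem is feasible, $\Phi'(x)^Tw=-(u+M^Tv)=0$, and $w^T\Phi(x)\ne0$. $\square$

### 3.2 Algorithm

The following method is stated for any continuously differentiable $F$. Its subproblem and radius update are those of Kanzow and Zupke [13]. The choice of the subspace is different.

**Algorithm 3.3** *(Subspace Trust-Region Method)*

*(S.0) Choose $x^0\in\mathbb R^n$, $\kappa\ge0$, $\Delta_0,\Delta_{\min}>0$, $0<\rho_1<\rho_2<1$ and $0<\sigma_1<1<\sigma_2$. Set $k:=0$.*

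*(S.1) Put $H_k:=H(x^k)$ and $g^k:=\nabla\Psi(x^k)$. If $g^k=0$, stop.*

*(S.2) If $d_N^k:=d_N(x^k)$ does not exist, let $V_k:=\operatorname{span}\{g^k\}$. If it exists and*

$$\kappa\,\|g^k\|^2\,\|d_N^k\|\le\|\Phi(x^k)\|^3,\tag{5}$$

*let $V_k:=\operatorname{span}\{d_N^k\}$. In the remaining case let $V_k:=\operatorname{span}\{d_N^k,g^k\}$.*

*(S.3) Let $d^k$ be the least-norm solution of*

$$\min\ m_k(d):=\tfrac12\|\Phi(x^k)+H_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k,\ \ d\in V_k .$$

*(S.4) Put $\operatorname{pred}_k:=\Psi(x^k)-m_k(d^k)$ and $r_k:=\big(\Psi(x^k)-\Psi(x^k+d^k)\big)/\operatorname{pred}_k$. If $r_k\ge\rho_1$, the iteration is* successful *and $x^{k+1}:=x^k+d^k$. Otherwise $x^{k+1}:=x^k$. Set*

$$\Delta_{k+1}:=\begin{cases}\sigma_1\Delta_k&\text{if }r_k<\rho_1,\\ \max\{\Delta_{\min},\Delta_k\}&\text{if }\rho_1\le r_k<\rho_2,\\ \max\{\Delta_{\min},\sigma_2\Delta_k\}&\text{if }r_k\ge\rho_2.\end{cases}$$

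*Increase $k$ by one and return to (S.1).*

If $M$ is row sufficient and $\kappa=0$, this is a damped Newton method, with $d^k=\min\{1,\Delta_k/\|d_N^k\|\}\,d_N^k$. Note that

$$(g^k)^Td_N^k=-\|\Phi(x^k)\|^2 .\tag{6}$$

By Theorem 3.1, the algorithm can therefore stop only at a solution when $M$ is row sufficient. In the rest of this section we assume that it generates an infinite sequence. We write $\Psi_k:=\Psi(x^k)$ and let $\chi_k$ be the norm of the orthogonal projection of $g^k$ onto $V_k$. Constants may now also depend on the choices in (S.0).

**Lemma 3.4** *The following statements hold at every iteration.*

*(a) $\operatorname{pred}_k\ge\frac12\chi_k\min\{\Delta_k,\chi_k/\|H_k\|^2\}$.*

*(b) $\chi_k\ge\min\{\|g^k\|,\ \kappa\|g^k\|^2/\|\Phi(x^k)\|\}$. If $d_N^k$ exists, then also $\chi_k\ge2\Psi_k/\|d_N^k\|$.*

*(c) If $d_N^k$ exists, then $d^k=t_kd_N^k-\gamma_kg^k$ with $t_k\in[0,1]$, $\gamma_k\ge0$ and*

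$$\operatorname{pred}_k\ge t_k\Psi_k+\tfrac12\gamma_k\|g^k\|^2 .$$

*If (5) holds, one can take $\gamma_k=0$.*

**Proof.** Part (a) is Powell's Cauchy decrease estimate [18], applied in $V_k$. Part (b) follows from (5) and (6), because $\chi_k=\|g^k\|$ whenever $g^k\in V_k$.

The representation in (c) is clear if $\dim V_k=1$. Otherwise let $Q$ be the compression of $H_k^TH_k$ to the plane $V_k$, so that $Qd_N^k=-g^k$. If $Q$ is singular, its range is spanned by $g^k$, and the least-norm solution is a nonnegative multiple of $-g^k$. If $Q$ is nonsingular, then for some $\mu\ge0$,

$$d^k=-(Q+\mu I_2)^{-1}g^k=\frac{\det(Q)\,d_N^k-\mu g^k}{\det(Q+\mu I_2)},$$

since $\operatorname{adj}(Q+\mu I_2)=\operatorname{adj}(Q)+\mu I_2$. This has the stated form.

Finally, $d^k$ minimizes $m_k$ on the segment $[0,d^k]$. Hence $\|H_kd^k\|^2\le-(g^k)^Td^k$, and so $\operatorname{pred}_k\ge-\frac12(g^k)^Td^k$. Now use (6). $\square$

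In all cases $\chi_k>0$. Thus $\operatorname{pred}_k>0$ and the algorithm is well-defined. From now on we set $t_k:=\gamma_k:=0$ at unsuccessful iterations. For row sufficient $M$ we then have, for all $k$,

$$x^{k+1}=(1-t_k)x^k+t_k\hat x^k-\gamma_kg^k,\qquad\Psi_k-\Psi_{k+1}\ge\rho_1\big(t_k\Psi_k+\tfrac12\gamma_k\|g^k\|^2\big),\tag{7}$$

where $\hat x^k:=x^k+d_N^k$.

### 3.3 Global Convergence

We first show that the method can fail only by diverging to infinity.

**Lemma 3.5** *Let $M$ be row sufficient and $\kappa\ge0$. Then infinitely many iterations are successful, and each of them satisfies $\Psi_k-\Psi_{k+1}\ge c\chi_k^2$. If $\{x^k\}$ has a bounded subsequence, then $\Psi_k\to0$.*

**Proof.** The function $\varphi^2$ is continuously differentiable. Away from the origin its Hessian is continuous and homogeneous of degree zero, hence bounded. So $\nabla\Psi$ is globally Lipschitz continuous. The matrices $H_k$ are bounded by Lemma 2.1 (b). Consequently

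$$|\Psi(x^k+d^k)-m_k(d^k)|\le C\Delta_k^2 .$$

By Lemma 3.4 (a), there is a $c_1>0$ such that iteration $k$ is successful whenever $\Delta_k\le c_1\chi_k$.

An unsuccessful iteration reduces the radius and leaves $\chi_k$ unchanged. Hence infinitely many iterations are successful, and $\Delta_k\ge\min\{\Delta_0,\Delta_{\min},\sigma_1c_1\chi_k\}$ for all $k$. Since $\chi_k\le\|g^k\|\le C$, this gives $\Delta_k\ge c\chi_k$. The decrease estimate now follows from Lemma 3.4 (a).

If there is a bounded subsequence, then infinitely many successful iterations start in a bounded set. At these iterations $\|d_N^k\|\le C$ by Theorem 3.1, so Lemma 3.4 (b) gives

$$\Psi_k-\Psi_{k+1}\ge c\Psi_k^2 .\tag{8}$$

As $\{\Psi_k\}$ is nonincreasing, it tends to zero. $\square$

We come to the main result. The key observation is that, by convexity, the linearization error of every component of $\Phi$ has the same sign.

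**Theorem 3.6** *Let $M$ be row sufficient, and let $\{x^k\}$ be generated by Algorithm 3.3 with $\kappa=0$ from any starting point.*

*(a) If LCP$(q,M)$ is feasible, then $\{x^k\}$ is bounded and all its accumulation points are solutions. After $j$ successful iterations, $\Psi$ is at most $C/(1+j)$.*

*(b) If LCP$(q,M)$ is infeasible, then $\|x^k\|\to\infty$.*

**Proof.** Part (b) follows from Lemma 3.5, since an accumulation point would be a solution.

For (a), suppose that $\Psi_k\not\to0$. Then $\sum_kt_k<\infty$ by (7), and $\|x^k\|\to\infty$ by Lemma 3.5. We derive a contradiction in three steps.

(i) Choose a subsequence along which $x^k/\|x^k\|\to z$. Let $X^k$ and $Y^k$ be the vectors of Lemma 2.1 at $x^k$. Since $\Phi(x^k)$ is bounded, we have $X^k/\|x^k\|\to\eta z$ and $Y^k/\|x^k\|\to\eta Mz$ along the subsequence. Lemma 2.1 (c) gives $z\ge0$, $Mz\ge0$ and $z^TMz=0$.

Take $u$ and $v$ from Lemma 2.3 and put $w:=u+v\ge0$. The identity $v^TF(x)+u^Tx=q^Tv$ holds for all $x$. At a feasible point it shows that $q^Tv\ge0$. It also shows that

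$$s_k:=v^TY^k+u^TX^k=w^T\Phi(x^k)+\eta\,q^Tv .$$

Clearly $s_k\ge0$. If $v_i>0$, then $X_i^k\to\infty$ along the subsequence, and so $Y_i^k\to0$ by Lemma 2.1 (c). In the same way $X_i^k\to0$ if $u_i>0$. Hence $s_k\to0$ along the subsequence.

(ii) Let $\alpha,\beta$ be evaluated at $x^k$. Lemma 2.1 (a), (2) and (7) give the componentwise inequality

$$\Phi(x^{k+1})\ \ge\ -D_\alpha x^{k+1}-D_\beta y^{k+1}\ =\ (1-t_k)\Phi(x^k).\tag{9}$$

Since $w\ge0$ and $q^Tv\ge0$, it follows that $s_{k+1}\ge(1-t_k)s_k$. Choose $k_0$ with $\sum_{k\ge k_0}t_k\le\frac12$. Then $s_l\ge s_k/2$ whenever $l\ge k\ge k_0$. Together with (i), this forces

$$s_k=0\qquad\text{for all }k\ge k_0 .$$

(iii) Let $v_i>0$. For all $k\ge k_0$ we have $Y_i^k=0$. By Lemma 2.1 (c), this implies $\Phi_i(x^k)=0$, $y_i^k=0$ and $x_i^k\ge0$.

Suppose that $x_i^k=0$ for some $k\ge k_0$. Then $\alpha_i>0$ by Lemma 2.1 (d), and the equality in (9) gives $x_i^{k+1}=0$. By induction this component remains zero, contrary to $z_i>0$. Thus $x_i^k>0=y_i^k$, and $(\alpha_i,\beta_i)=(0,\eta)$ for all $k\ge k_0$. Symmetrically, $u_i>0$ implies $(\alpha_i,\beta_i)=(\eta,0)$.

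It follows that $H_k^Tw=-\eta(u+M^Tv)=0$. The inclusion in (2) then gives $w^T(\hat x^k+\hat y^k)=0$, so that

$$w^T(x^{k+1}+y^{k+1})=(1-t_k)\,w^T(x^k+y^k)\qquad(k\ge k_0).$$

Hence $w^T(x^k+y^k)$ is bounded. This contradicts $w^T(z+Mz)>0$.

We have shown that $\Psi_k\to0$. By the second estimate in (3), the sequence $\{\hat x^k\}$ is bounded. Each $x^{k+1}$ is a convex combination of $x^k$ and $\hat x^k$, so $\{x^k\}$ is bounded as well. Therefore (8) holds at every successful iteration, where it gives $1/\Psi_{k+1}\ge1/\Psi_k+c$. This proves the rate. $\square$

Theorem 3.1, Proposition 3.2 and Theorem 3.6 combine to a characterization.

**Corollary 3.7** *A matrix $M$ is row sufficient if and only if the following holds for every feasible problem LCP$(q,M)$ and every starting point: Algorithm 3.3 with $\kappa=0$ has a Newton direction at every iterate, and it either stops at a solution or generates a bounded sequence whose accumulation points are solutions.*

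**Remark 3.8** Theorem 3.6 also holds for the iteration $x^{k+1}=x^k+t_kd_N^k$ with an Armijo rule, every iteration being counted as successful. Fix $\sigma\in(0,\frac12)$, and let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(x^k+td_N^k)\le(1-2\sigma t)\Psi_k$. Then (7) holds with $\gamma_k=0$ and $\rho_1=2\sigma$. The Lipschitz continuity of $\nabla\Psi$ gives $t_k\ge c\min\{1,\Psi_k/\|d_N^k\|^2\}$, and hence (8) on bounded sets. The proof uses nothing else about the step sizes.

For nonlinear problems we need $\kappa>0$. The next theorem shows that the gradient components admitted by (5) do no harm on monotone linear problems. We call $k$ a *record index* if $\|x^k\|\ge\|x^l\|$ for all $l\le k$.

**Theorem 3.9** *Let $M$ be positive semidefinite, and let $\{x^k\}$ be generated by Algorithm 3.3 with any $\kappa\ge0$ from any starting point.*

*(a) If LCP$(q,M)$ is feasible, then $\{x^k\}$ is bounded and $\Psi_k\to0$.*

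*(b) If it is infeasible, then $\|x^k\|\to\infty$. Every accumulation point $z$ of $x^k/\|x^k\|$ along the record indices is a Farkas certificate:*

$$z\ge0,\qquad M^Tz\le0,\qquad q^Tz<0 .\tag{10}$$

**Proof.** We first show that

$$M^Tz=-Mz\quad\text{and}\quad q^Tz<0\qquad\text{for all }z\in K\setminus\{0\}.\tag{11}$$

It suffices to consider $z=z^S\ne0$ with $\delta_S=0$. Then $M_{SS}z_S=0$, so $z^TMz=0$ and $(M+M^T)z=0$. Thus $z_S$ spans both the right and the left kernel of $M_{SS}$, and $\operatorname{adj}(M_{SS})=\tau z_Sz_S^T$ with $\tau\neq0$. The diagonal entries of this matrix are principal minors, so $\tau>0$. The definition of $z^S$ now gives $q^Tz=-1/\tau$, which proves (11).

Next put $R_k:=1+\|x^k\|$ and $\varepsilon_k:=\gamma_k\|g^k\|/R_k$. If $\gamma_k>0$, then (5) fails. Since $\|d_N^k\|\le CR_k^2$ by (3), this implies $R_k\|g^k\|\ge c\Psi_k^{3/4}$. Using (7) and the concavity of the fourth root, we obtain

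$$\varepsilon_k=\frac{\gamma_k\|g^k\|^2}{R_k\|g^k\|}\le C\,\frac{\Psi_k-\Psi_{k+1}}{\Psi_k^{3/4}}\le C\big(\Psi_k^{1/4}-\Psi_{k+1}^{1/4}\big).$$

Hence $\sum_k\varepsilon_k<\infty$.

Let $h_k$ be the distance from $x^k$ to the convex set $P+K$. This set contains $\hat x^k$, so (7) gives $h_{k+1}\le h_k+\varepsilon_kR_k$. Suppose that $\{x^k\}$ is unbounded. For a record index $k>l$ we have

$$h_k\le h_l+R_k\sum_{j\ge l}\varepsilon_j .$$

Letting first $k$ and then $l$ tend to infinity shows that $h_k/R_k\to0$ along the record indices. Every accumulation point $z$ of $x^k/\|x^k\|$ along these indices therefore lies in $K\setminus\{0\}$. Since $\Phi(x^k)$ is bounded, Lemma 2.1 (c) gives $z\ge0$ and $Mz\ge0$. Now (11) yields (10).

A vector satisfying (10) excludes feasibility, because $z^TF(x)<0$ for all $x\ge0$. So the iterates are bounded in the feasible case. The remaining assertions follow from Lemma 3.5. $\square$

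### 3.4 Local Convergence

We use Robinson's error bound [19]: if LCP$(q,M)$ is solvable, then the distance from $x$ to the solution set is at most $C\|\min\{x,F(x)\}\|$ whenever this norm is sufficiently small. It leads to a gradient inequality that requires neither isolated solutions nor strict complementarity.

**Lemma 3.10** *Let $M$ be row sufficient and LCP$(q,M)$ feasible. Then $\|\nabla\Psi(x)\|\ge c\|\Phi(x)\|$ whenever $\Psi(x)$ is sufficiently small.*

**Proof.** Otherwise there is a sequence of points $x$, whose index we suppress, with $0<\phi:=\|\Phi(x)\|\to0$ and $\|\nabla\Psi(x)\|=o(\phi)$. The problem is solvable by Theorem 3.6. By the error bound and Lemma 2.1 (e), there are solutions $\bar x$ with $\|x-\bar x\|=O(\phi)$.

Put $b:=D_\alpha\bar x+D_\beta\bar y$. Then $H(x)(x-\bar x)=\Phi(x)+b$. Hence $b=O(\phi)$ and

$$\phi^2+\Phi(x)^Tb=\nabla\Psi(x)^T(x-\bar x)=o(\phi^2).$$

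We obtain a contradiction by showing that $\Phi_i(x)b_i=o(\phi^2)$ for every $i$.

Pass to a subsequence along which $\Phi(x)/\phi\to w$ and $(\alpha,\beta)\to(\bar\alpha,\bar\beta)$. Then $A(\bar\alpha,\bar\beta)^Tw=0$. The claim is clear if $w_i=0$. If $w_i\ne0$, then $\alpha_i\beta_i\to0$ by Lemma 2.2 (a), and so $\phi/\nu_i\to0$ by Lemma 2.1 (c). The number $b_i$ is the remainder at $(\bar x_i,\bar y_i)$ of the first-order Taylor expansion of $\varphi$ about $(x_i,y_i)$. The Hessian of $\varphi$ is homogeneous of degree $-1$. Therefore $b_i=O(\phi^2/\nu_i)=o(\phi)$. $\square$

**Theorem 3.11** *Let $M$ be positive semidefinite, LCP$(q,M)$ feasible and $\kappa>0$. For every run of Algorithm 3.3 there is a $\vartheta\in(0,1)$ such that $\Psi_{k+1}\le\vartheta\Psi_k$ at all successful iterations.*

**Proof.** By Theorem 3.9 and Lemma 3.10, we have $\|g^k\|\ge c\|\Phi(x^k)\|$ for large $k$. After reducing $c$, this holds for all $k$. Lemma 3.4 (b) gives $\chi_k^2\ge c\Psi_k$, and Lemma 3.5 completes the proof. $\square$

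Finally, the known theory for nonlinear problems is preserved.

**Proposition 3.12** *Let $F$ be any continuously differentiable mapping and $\kappa>0$. Then every accumulation point of a sequence generated by Algorithm 3.3 is a stationary point of $\Psi$. If an accumulation point $x^*$ is a solution and all matrices in $\partial_B\Phi(x^*)$ are nonsingular, then $x^k\to x^*$ Q-superlinearly. The rate is Q-quadratic if $F'$ is locally Lipschitz continuous.*

**Proof.** These are Theorems 3.6 and 3.10 of [13], proved there for subspaces that contain $g^k$ and, if $H_k$ is nonsingular, $d_N^k$. Our subspaces have the second property. The first is used in [13] only to obtain $\operatorname{pred}_k\ge c\min\{\Delta_k,c\}$ near any given nonstationary point. For $\kappa>0$, this estimate follows from Lemma 3.4 (a) and (b). $\square$

## 4 Divergence Results

### 4.1 A Linear Program

Write $x=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^2$ and let

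$$B:=\begin{pmatrix}10&10\\103&207\end{pmatrix},\qquad f:=\begin{pmatrix}1\\108\end{pmatrix},\qquad M:=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},\qquad q:=\begin{pmatrix}f\\e\end{pmatrix}.\tag{12}$$

This is the optimality system of the linear program

$$\min\ f^T\xi\quad\text{s.t.}\quad B\xi\ge-e,\ \ \xi\ge0 .$$

Since $q>0$ and $x^TF(x)=q^Tx$, the problem is strictly feasible and its only solution is $x^*=0$. This solution is nondegenerate, and $\Phi'(x^*)=-\eta I_4$.

Define

$$\bar\zeta:=\begin{pmatrix}-10\\1\end{pmatrix},\qquad\bar\Phi:=\eta\,(2,-1,10,-1)^T,\qquad E:=\eta\begin{pmatrix}B^T\\-I_2\end{pmatrix},\qquad\bar\Psi:=\tfrac12\|\bar\Phi\|^2=53\eta^2 .$$

Direct calculation gives $E^T\bar\Phi=0$ and, with $X,Y$ as in Lemma 2.1,

$$\Phi(x)=\bar\Phi+E(\zeta-\bar\zeta)+(Y_1,Y_2,X_3,X_4)^T .\tag{13}$$

Consider the convex cone $W:=\{\xi\mid\xi_1/2\le\xi_2\le\xi_1\}$ and the closed sets

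$$\Omega_\varepsilon:=\{x\mid\xi\in W,\ \ \xi_1\ge1/\varepsilon,\ \ \Psi(x)\le\bar\Psi+\varepsilon\}\qquad(\varepsilon>0).$$

The mapping $\Phi$ is differentiable on $\Omega_\varepsilon$. For fixed $b$ we have $\varphi(a,b)\to-\eta b$ as $a\to\infty$. Hence $\Phi(x)\to\bar\Phi$ if $\zeta=\bar\zeta$ and $\xi$ tends to infinity along a ray in the interior of $W$. So every $\Omega_\varepsilon$ has a nonempty interior.

We split $H(x)=(H_\xi,H_\zeta)$ and $d=(d_\xi,d_\zeta)$ in the same way as $x$.

**Lemma 4.1** *For every $\Gamma>0$ there is an $\varepsilon\in(0,1]$ with the following property. If $x\in\Omega_\varepsilon$, $\|d\|\le\Gamma\xi_1$, and $\ell:=\Phi(x)+H(x)d$ satisfies $\|\ell\|\le\|\Phi(x)\|$, then*

$$\|d_\zeta\|\le1\qquad\text{and}\qquad-H_\xi^T\ell\in\operatorname{int}W .$$

**Proof.** It suffices to show that the conclusion eventually holds along any sequence of such pairs $(x,d)$ with $\varepsilon\to0$.

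Along this sequence $\Phi(x)$ is bounded, while $x_1,x_2,y_3,y_4\to\infty$. Lemma 2.1 (c) gives $Y_1,Y_2,X_3,X_4\to0$. The matrix $E$ has full column rank, $E^T\bar\Phi=0$, and $\limsup\|\Phi(x)\|\le\|\bar\Phi\|$. So (13) implies $\zeta\to\bar\zeta$ and $\Phi(x)\to\bar\Phi$.

For $i=1,2$ we then have $\nu_i/\xi_i\to1$ and $\nu_{2+i}/(B\xi)_i\to1$. Lemma 2.1 (c) yields

$$\beta_i\to\eta,\qquad\alpha_{2+i}\to\eta,\qquad\xi_i^2\alpha_i\to\frac{\lambda}{4\eta}\bar\Phi_i^2,\qquad(B\xi)_i^2\,\beta_{2+i}\to\frac{\lambda}{4\eta}\bar\Phi_{2+i}^2 .\tag{14}$$

Consequently

$$H_\xi=-\begin{pmatrix}\operatorname{diag}(\alpha_1,\alpha_2)\\ \operatorname{diag}(\beta_3,\beta_4)B\end{pmatrix}=O(\xi_1^{-2}),\qquad H_\zeta=\begin{pmatrix}\operatorname{diag}(\beta_1,\beta_2)B^T\\-\operatorname{diag}(\alpha_3,\alpha_4)\end{pmatrix}\to E .$$

Thus $H_\xi d_\xi\to0$. As $\ell$ is bounded, so is $d_\zeta$, and $\ell=\bar\Phi+Ed_\zeta+o(1)$. Using $E^T\bar\Phi=0$ and $\|\ell\|\le\|\Phi(x)\|$, we get $d_\zeta\to0$ and $\ell\to\bar\Phi$.

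Put $s:=\xi_2/\xi_1\in[\frac12,1]$. By (14),

$$-\xi_1^2H_\xi^T\ell=\frac{\lambda\eta^2}{4}\,G(s)+o(1),$$

where

$$G(s):=\begin{pmatrix}8\\-1/s^2\end{pmatrix}+\frac{100}{(1+s)^2}\begin{pmatrix}1\\1\end{pmatrix}-\frac1{(103+207s)^2}\begin{pmatrix}103\\207\end{pmatrix}.$$

On $[\frac12,1]$ we have $G_1-G_2\ge8$ and

$$2G_2-G_1=\frac{100}{(1+s)^2}-\frac2{s^2}-8-\frac{311}{(103+207s)^2}\ge25-8-8-1=8 .$$

So both inequalities defining $W$ hold strictly and uniformly in $s$, which proves the lemma. $\square$

### 4.2 Divergence of Three Methods

We consider the following methods.

(A) The exact trust-region method: Algorithm 3.3 with $V_k:=\mathbb R^n$. For $\lambda=2$ this is essentially the method of [11].

(B) The Cauchy point method: Algorithm 3.3 with $V_k:=\operatorname{span}\{g^k\}$.

(C) The line search method of [6, 12]. It uses a solution of $H_kd=-\Phi(x^k)$ if this satisfies $(g^k)^Td\le-\rho\|d\|^p$, where $\rho>0$ and $p>2$ are fixed. Otherwise it uses $d=-g^k$. The step size is chosen by the Armijo rule.

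**Theorem 4.2** *Consider problem (12), with any $\lambda\in(0,4)$ and any admissible values of the parameters of (A), (B) and (C). There is a nonempty open set of starting points from which each of the three methods generates an infinite sequence with*

$$\|x^k\|\to\infty\qquad\text{and}\qquad\Psi(x^k)\ge53\eta^2\ \text{ for all }k .$$

**Proof.** Let

$$\Gamma:=\max\Big\{\Delta_0,\ \Delta_{\min},\ 2\sigma_2,\ \big((2\bar\Psi+2)/\rho\big)^{1/p}\Big\}.$$

Take $\varepsilon$ from Lemma 4.1, and let $x^0\in\Omega_\varepsilon$. The lemma with $d=0$ shows that

$$-\nabla_\xi\Psi(x)\in\operatorname{int}W\qquad\text{for all }x\in\Omega_\varepsilon .\tag{15}$$

In particular, $\Omega_\varepsilon$ contains no stationary point. A step with $d_\xi\in W$ that does not increase $\Psi$ stays in $\Omega_\varepsilon$ and does not decrease $\xi_1$. We show by induction that all accepted steps are of this kind. For (B), this is immediate from (15).

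For (C), suppose that a Newton direction $d$ passes the test at $x^k\in\Omega_\varepsilon$. Then $\rho\|d\|^p\le\|\Phi(x^k)\|^2\le2\bar\Psi+2$, so $\|d\|\le\Gamma\le\Gamma\xi_1^k$. Lemma 4.1 applies with $\ell=0$ and gives $0\in\operatorname{int}W$, which is false. Thus the method takes a gradient step, and (15) applies.

For (A), we include the inequality $\Delta_k\le\Gamma\xi_1^k$ in the induction hypothesis. It holds for $k=0$. The solution $d^k$ of the subproblem satisfies the assumptions of Lemma 4.1 and the optimality conditions

$$\mu d^k=-H_k^T\big(\Phi(x^k)+H_kd^k\big),\qquad\mu\ge0,\qquad\mu\,(\Delta_k-\|d^k\|)=0 .$$

The lemma gives $\mu d_\xi^k\in\operatorname{int}W$. Therefore $\mu>0$, $d_\xi^k\in W$, and

$$\Delta_k=\|d^k\|\le1+2d_1^k\le2(\xi_1^k+d_1^k).$$

If the iteration is successful, then $x^{k+1}\in\Omega_\varepsilon$ and $\Delta_{k+1}\le\max\{\Delta_{\min},2\sigma_2\xi_1^{k+1}\}\le\Gamma\xi_1^{k+1}$. Otherwise the point is unchanged and the radius decreases. This completes the induction.

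For all three methods, accumulation points are stationary. For (A) and (B) this is [13, Theorem 3.6]. For (C) it is the classical result on steepest descent with the Armijo rule. The closed set $\Omega_\varepsilon$ contains no stationary point, so $\|x^k\|\to\infty$.

It remains to bound $\Psi$ from below. Since $\Phi(x^k)$ is bounded, Lemma 2.1 (c) bounds $\zeta^k$ and $f-B^T\zeta^k$ from below. All entries of $B$ are positive, so $\zeta^k$ is bounded. Hence $\xi_1^k\to\infty$, and the last term in (13) tends to zero. As $E^T\bar\Phi=0$, the nonincreasing sequence $\Psi(x^k)$ has a limit of at least $\bar\Psi$. $\square$

**Remark 4.3** The subspace rule of [13, Section 4.1] uses the gradient alone when $H_k$ is singular. Append to (12) a fifth variable with $F_5\equiv0$, and start with $x_5^0>0$. The last row and column of $H_k$ then vanish at every iteration, so this rule reduces to (B). It therefore diverges, from an open set of starting points, on a solvable monotone problem. Algorithm 3.3 solves both this problem and (12) from every starting point, by Theorem 3.9.

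## 5 Final Remarks

For linear complementarity problems, the reliability of these methods depends on how they treat a long Newton direction. If $M$ is row sufficient and the problem is feasible, shortening the direction is enough, whether by a trust region or by a line search. Replacing it by the negative gradient or by the exact trust-region step can lead the iterates to infinity. Restricting the subproblem to a subspace, which was proposed in [13] to save work, can thus give a stronger convergence theorem than solving it exactly.

Our results have some limits. Without regularity we have not shown that the whole sequence converges to a single solution. For row sufficient matrices that are not positive semidefinite, boundedness of the iterates is proved only for $\kappa=0$. Theorem 4.2 concerns monotone acceptance rules and a fixed $\lambda$, so it does not cover the nonmonotone implementation tested in [13]. Finally, we do not know whether using $\operatorname{span}\{d_N^k,g^k\}$ in every iteration can lead to divergence on a feasible monotone problem.
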